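# A Direct Derivation of Lewis's Dynamic Programming Conditions for Locally Lipschitz Dynamics

Claude

*Autonomous unpublished manuscript*

Lewis's optimality conditions for relaxed control problems with a reachable target and a Lipschitz two-point value function are derived from one explicit formula and one convolution, when the dynamics are locally Lipschitz in the state. For merely continuous dynamics the same conditions are proved with the Lipschitz limit taken on the union of the admissible trajectories. An example shows that in this case a Lipschitz limit on the whole domain need not exist.

## 1. Introduction

Vinter and Lewis [2] characterized optimality in a relaxed control problem by a sequence of smooth subsolutions of the Hamilton–Jacobi–Bellman equation. The main result of Lewis [1, Theorems 4.9 and 4.10] adds that the sequence can be chosen to converge to a Lipschitz function, if the target is reachable and the least cost between two points is Lipschitz in those points. His proof uses the decomposition of generalized flows into curves, a normed space of boundaries, a supporting hyperplane, and a description of the dual of that space.

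Here we write the limit function down. It is the cost of arriving at a given point when the initial point is left free and its displacement is penalized. Gronwall's inequality shows that this function is Lipschitz, and a convolution produces the sequence. Sections 3 and 4 contain the whole argument. It uses no weak formulation, separation theorem, weak compactness or generalized gradients.

The argument assumes that the dynamics $f$ are locally Lipschitz in the state, whereas [1] lists only continuity. Some additional condition is unavoidable: **under the hypotheses actually written out in [1], the theorem is false** (Proposition 5.6). Section 5 shows that for continuous $f$ everything survives except convergence away from the admissible trajectories. It also proves the full conclusion under a necessary and sufficient condition, which follows from the intermediate property on which Lewis's proof rests.

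The closest earlier work we know is that of Vinter [4] and Clarke and Vinter [5], who relate the existence of Lipschitz verification functions to calmness. A proof through such results must first establish calmness and then construct the function. In Section 3 one estimate gives the function directly. The duality formula without a Lipschitz limit has further proofs and extensions in [6, 7]. Our account of [4–7] is from memory.

The ingredients are familiar. Exact penalization is treated in [8, Proposition 2.4.3], and subsolutions are smoothed by convolution in, for example, [9, 10]. The term "dominated" comes from weak KAM theory. The contribution of this paper is the short derivation from Lewis's hypothesis, together with the determination of what that hypothesis gives for continuous dynamics.

## 2. The Problem and Known Results

Let $\Omega\subset\mathbb R^m$ be compact, and let $f:\mathbb R^{n+1}\times\Omega\to\mathbb R^n$ and $l:\mathbb R^{n+1}\times\Omega\to\mathbb R$ be continuous. Write $y=(x,t)$ and $F=(f,1)$. A *relaxed control* is a measurable family $\mu_t$ of probability measures on $\Omega$. An *arc* $\gamma$ consists of a relaxed control and an absolutely continuous curve $y(t)=(x(t),t)$, on a compact interval, such that

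$$\dot y(t)=\int_\Omega F(y(t),u)\,d\mu_t(u)\quad\text{a.e.}\tag{2.1}$$

Its initial and final points are $\gamma^-$ and $\gamma^+$, and its cost is $c(\gamma)=\iint l(y(t),u)\,d\mu_t(u)\,dt$. A single point counts as an arc of cost zero.

Fix a compact target $\Gamma_1\subset\mathbb R^{n+1}$ and a point $y_0\notin\Gamma_1$. An arc from $y_0$ to $\Gamma_1$ is *admissible*, and the problem is

$$\text{(S)}\qquad\text{minimize } c(\gamma)\text{ over admissible arcs }\gamma.$$

We assume throughout that (S) has a solution, of cost $v$, and that a closed cube $A$ contains $\Gamma_1$ and all admissible arcs. Put $D=\operatorname{diam}A$.

*Note.* Lewis obtains these standing assumptions from a "hypothesis H" of [3], which he does not restate and which we have not been able to consult. If H includes Condition 2.3 below, then Theorems 4.2 and 4.3 give his theorems with no added assumption, and Proposition 5.6 shows only that this part of H cannot be dropped.

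Whenever some arc runs from $p$ to $q$, let $\eta(p,q)$ be the infimum of the costs of such arcs. As in [1], they are not required to lie in $A$. The following combines Lewis's Hypothesis 3.8 with the reachability assumption of his Section 4.

**Hypothesis 2.2.** *Every point of $\Gamma_1$ is the end of an admissible arc. The function $\eta$ is finite on its domain, and there*
$$|\eta(p,q)-\eta(p',q')|\le k\,(|p-p'|+|q-q'|).$$

Including the values $\eta(p,p)=0$ does not strengthen the hypothesis, since the cost of an arc from $p$ tends to zero with its duration.

**Condition 2.3.** *On each compact subset of $\mathbb R^{n+1}\times\Omega$, $f$ is Lipschitz in $x$.*

The class of smooth subsolutions is

$$\Phi=\{\phi\in C^1(A):\ \nabla\phi\cdot F\le l\text{ on }A\times\Omega,\ \ \phi\ge0\text{ on }\Gamma_1\}.$$

A function $\psi$ on $A$ is *dominated* if $\psi(\gamma^+)-\psi(\gamma^-)\le c(\gamma)$ for every arc $\gamma$ in $A$. Integration along arcs shows that members of $\Phi$ are dominated. For $\phi\in\Phi$ and admissible $\gamma$, the same integration gives the classical verification identity

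$$c(\gamma)+\phi(y_0)=\phi(\gamma^+)+\|m_\phi\|_{L_1},\tag{2.4}$$

where

$$m_\phi(t)=\int_\Omega\big[\nabla\phi(y(t))\cdot F(y(t),u)-l(y(t),u)\big]\,d\mu_t(u)\le0.$$

Both terms on the right of (2.4) are nonnegative, so

$$-\phi(y_0)\le v\qquad(\phi\in\Phi).\tag{2.5}$$

We call a sequence $\{\psi^i\}\subset\Phi$ *maximizing* if $-\psi^i(y_0)\to v$.

## 3. A Penalized Problem with Free Initial Point

In this section Hypothesis 2.2 and Condition 2.3 hold. Let $e(\gamma)$ be the greatest distance from a point of $\gamma$ to $A$.

**Definition 3.1.** For $y\in A$,
$$w(y)=\inf\big\{\eta(\gamma^-,y)+k|\gamma^--y_0|+e(\gamma):\ \gamma\text{ is an arc ending at }y\big\}.$$

The term $e(\gamma)$ serves only to confine the arcs. Since $\eta(\gamma^-,y)\ge-k|\gamma^--y|$, the first two terms have sum at least $-kD$. The one-point arc gives $w(y)\le k|y-y_0|\le kD$. Hence $w$ is finite, and the infimum may be restricted to arcs in the compact set
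$$B=\{z:\operatorname{dist}(z,A)\le2kD\}.$$

**Lemma 3.2.** *The function $w$ is dominated, $w\ge v$ on $\Gamma_1$, and $w(y_0)=0$.*

*Proof.* Let $\alpha$ be an arc in $A$ from $y$ to $y'$. Appending $\alpha$ to an arc $\gamma$ ending at $y$ changes neither $\gamma^-$ nor $e(\gamma)$, and $\eta(\gamma^-,y')\le\eta(\gamma^-,y)+c(\alpha)$. So $w(y')\le w(y)+c(\alpha)$.

If $y\in\Gamma_1$, Hypothesis 2.2 gives
$$\eta(\gamma^-,y)+k|\gamma^--y_0|\ge\eta(y_0,y)\ge v,$$
so $w(y)\ge v$. We have seen that $w(y_0)\le0$, and domination along an optimal arc now gives $w(y_0)\ge0$. ∎

**Lemma 3.3.** *The function $w$ is Lipschitz on $A$.*

*Proof.* Let $B'$ be the closed unit neighborhood of $B$. On $B'\times\Omega$ let $M$ bound $|F|$ and let $L$ be a Lipschitz constant of $f$ in $x$. Put $C=(M+1)\exp(L\operatorname{diam}B')$.

Take $y=(x,t)$ and $y'=(x',t')$ in $A$ with $d=|y-y'|<1/C$. Let $\gamma$ be an arc in $B$, defined on $[s,t]$ and ending at $y$. We find an arc $\tilde\gamma$ ending at $y'$ with

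$$|\tilde\gamma^--\gamma^-|\le Cd,\qquad e(\tilde\gamma)\le e(\gamma)+Cd.\tag{3.4}$$

If $t'\le s$, then $t-s\le d$, and the one-point arc at $y'$ will do.

Otherwise solve (2.1) backward from $y'$ with the control of $\gamma$, extended by a constant control after time $t$. Down to time $\min(t,t')$ the solution stays within $Md$ of $y'$, and at that time the two curves are at most $(M+1)d$ apart. At earlier times Gronwall's inequality keeps them at most $Cd<1$ apart, as long as the solution is in $B'$. The solution therefore never reaches the boundary of $B'$, continues to time $s$, and satisfies (3.4).

Insert $\tilde\gamma$ in Definition 3.1, use (3.4) and Hypothesis 2.2, and take the infimum over $\gamma$. This gives
$$w(y')\le w(y)+\big[k(C+1)+kC+C\big]d.$$
We may exchange $y$ and $y'$. Since $A$ is convex, subdividing segments removes the restriction on $d$. ∎

## 4. The Necessary Condition

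The smoothing step needs only continuity of $f$ and $l$.

**Lemma 4.1.** *Let $\psi$ be Lipschitz and dominated on $A$, with $\psi\ge0$ on $\Gamma_1$. Then $\psi$ is the uniform limit of a sequence in $\Phi$ whose Lipschitz constants converge to that of $\psi$.*

*Proof.* Let $K$ be the Lipschitz constant of $\psi$. By Rademacher's theorem, $\psi$ is differentiable at almost every interior point $y$ of $A$. For each $u\in\Omega$, Peano's theorem supplies a short arc from such a point with constant control $u$. Dividing the domination inequality by the duration and letting the duration tend to zero gives
$$\nabla\psi(y)\cdot F(y,u)\le l(y,u).$$

Choose a smooth probability density $\rho$ with compact support in the interior of $A$. For $0<\epsilon<1$ and $y\in A$ set
$$g_\epsilon(y)=\frac1{1-\epsilon}\int\psi\big((1-\epsilon)y+\epsilon z\big)\rho(z)\,dz .$$
The points at which $\psi$ is evaluated are interior to $A$ and within $\epsilon D$ of $y$, so $g_\epsilon\to\psi$ uniformly. Being a rescaled convolution, $g_\epsilon$ is smooth near $A$, and
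$$\nabla g_\epsilon(y)=\int\nabla\psi\big((1-\epsilon)y+\epsilon z\big)\rho(z)\,dz .$$
Hence $|\nabla g_\epsilon|\le K$ and $\nabla g_\epsilon\cdot F\le l+\delta_\epsilon$ on $A\times\Omega$, where $\delta_\epsilon$ is the maximum of
$$K|F(y,u)-F(y',u)|+|l(y,u)-l(y',u)|$$
over $u\in\Omega$ and $y,y'\in A$ with $|y-y'|\le\epsilon D$. By uniform continuity, $\delta_\epsilon\to0$.

The last component of $F$ is $1$, so $h_\epsilon=g_\epsilon-\delta_\epsilon t$ satisfies $\nabla h_\epsilon\cdot F\le l$. The functions $h_\epsilon+\max_A|h_\epsilon-\psi|$ therefore belong to $\Phi$ and converge uniformly to $\psi$. Their Lipschitz constants are at most $K+\delta_\epsilon$, and convergence to $\psi$ makes the lower limit of these constants at least $K$. ∎

The next two statements are the conclusions of Theorems 4.9 and 4.10 of [1].

**Theorem 4.2.** *Under Hypothesis 2.2 and Condition 2.3,*
$$v=\sup\{-\phi(y_0):\phi\in\Phi\},$$
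*and some maximizing sequence converges uniformly on $A$ to a Lipschitz function, with convergence of the Lipschitz constants.*

*Proof.* By Lemmas 3.2 and 3.3, Lemma 4.1 applies to $\psi=w-v$. Since $\psi(y_0)=-v$, the resulting sequence is maximizing. The upper bound is (2.5). ∎

**Theorem 4.3.** *Under Hypothesis 2.2 and Condition 2.3, an admissible arc $\gamma$ is optimal if and only if there is a sequence $\{\psi^i\}\subset\Phi$, converging uniformly on $A$ to a Lipschitz function $\psi$, such that*

(i) *$m_{\psi^i}\to0$ strongly in $L_1$ along $\gamma$;*

(ii) *$\lim_i\psi^i(\gamma^+)=0$.*

*Proof.* By (2.4), conditions (i) and (ii) together are equivalent to $-\psi^i(y_0)\to c(\gamma)$. If $\gamma$ is optimal, the sequence of Theorem 4.2 has this property. Conversely, the property and (2.5) give $c(\gamma)\le v$. ∎

## 5. Extensions to Continuous Dynamics

We now drop Condition 2.3. A displacement can then no longer be carried back to the initial point by Gronwall's inequality, so we allow displacements anywhere. Summing jumps in this way goes back to Easton's strong chains [11]. Fathi and Pageault [12] use such sums to construct Lipschitz Lyapunov functions, and a related weighted action appears in [13].

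A *chain* to $y\in A$ is a finite list $\gamma_1,\dots,\gamma_N$ of arcs in $A$. Its cost is $c=\sum_j c(\gamma_j)$, and its total jump is
$$J=|\gamma_1^--y_0|+\sum_{j<N}|\gamma_{j+1}^--\gamma_j^+|+|y-\gamma_N^+|.$$
Comparing time coordinates shows that the durations of the arcs sum to at most $D+J$. With $\Lambda=\max_{A\times\Omega}|l|$, it follows that

$$c+KJ\ge-\Lambda D+(K-\Lambda)J.\tag{5.1}$$

For $K>\Lambda$ we may therefore define the finite function

$$W_K(y)=\inf\{c+KJ:\text{ chains to }y\}.\tag{5.2}$$

Changing the last jump shows that $W_K$ is $K$-Lipschitz. Appending an arc shows that it is dominated. Also $W_K(y_0)\le0$, and $W_K$ is nondecreasing in $K$. The following lemma is proved in Appendix I.

**Lemma 5.3.** *If $K_i\to\infty$, $y_i\to y$ in $A$, and $W_{K_i}(y_i)\le r$ for all $i\ge1$, then some arc from $y_0$ to $y$ has cost at most $r$.*

Let $E\subset A$ be the union of the admissible arcs. Part (a) below is the theorem of [2], and part (c) is a calmness criterion in the spirit of [4, 5].

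**Theorem 5.4.** *Let $f$ and $l$ be continuous.*

(a) *We have $v=\sup\{-\phi(y_0):\phi\in\Phi\}$. An admissible arc is optimal if and only if some sequence in $\Phi$ satisfies* (i) *and* (ii) *of Theorem 4.3, and then every maximizing sequence does.*

(b) *Under Hypothesis 2.2, some maximizing sequence converges uniformly on $E$ to the Lipschitz function $\eta(y_0,\cdot)-v$.*

(c) *The full conclusions of Theorems 4.2 and 4.3 hold if there is a $K$ such that*
$$c+KJ\ge v\quad\text{for every chain to a point of }\Gamma_1.\tag{5.5}$$
*If there is no such $K$, no maximizing sequence converges even pointwise on $A$ to a Lipschitz function.*

*Proof.* (a) Put $v_K=\min_{\Gamma_1}W_K$. Domination gives $v_K\le v$. If $v_K\le r<v$ for all $K$, then Lemma 5.3 and compactness of $\Gamma_1$ give an admissible arc of cost at most $r$, which is impossible. So $v_K\uparrow v$.

For integers $K>\Lambda$, Lemma 4.1 gives $\psi^K\in\Phi$ within $1/K$ of $W_K-v_K$. Then $-\psi^K(y_0)\ge v_K-1/K$, so this sequence is maximizing by (2.5). The remaining assertions follow from (2.4), as in Theorem 4.3.

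(b) Every arc from $y_0$ to a point of $E$ extends to an admissible arc, and so lies in $A$. Thus $W_K\le\eta(y_0,\cdot)$ on $E$.

Suppose $W_K$ does not converge uniformly to $\eta(y_0,\cdot)$ on $E$. Then there are $\epsilon>0$, $K_i\to\infty$ and $y_i\in E$ with
$$W_{K_i}(y_i)\le\eta(y_0,y_i)-2\epsilon.$$
We may assume that $y_i\to y$. Since $\eta$ is Lipschitz, $\eta(y_0,y_i)$ has a finite limit $\lambda$. Lemma 5.3, applied to a tail of the sequence, shows that $y$ is reachable and $\eta(y_0,y)\le\lambda-\epsilon$. This contradicts the continuity of $\eta$. The sequence constructed in (a) therefore has the required limit.

(c) Suppose (5.5) holds. Increasing $K$, we may take $K>\Lambda$. Then Lemma 4.1 applies to $W_K-v$, whose value at $y_0$ is at most $-v$. By (2.5) the resulting sequence is maximizing, and both conclusions follow as before.

Conversely, a pointwise limit $\psi$ of a maximizing sequence is dominated, is nonnegative on $\Gamma_1$, and has $\psi(y_0)=-v$. If it is $K$-Lipschitz, summation along a chain to $y\in\Gamma_1$ gives $v\le\psi(y)-\psi(y_0)\le c+KJ$. ∎

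*Remark.* Lewis uses his Hypothesis 3.8 only to assert that $q$, the least cost of a generalized flow with given boundary, is Lipschitz in the boundary norm. That property implies (5.5). Indeed, give each arc of a chain to $y\in\Gamma_1$ the weight $1/N$. The resulting flow costs at most $c/N$, and its boundary is within $J/N$ of $\{\delta(y)-\delta(y_0)\}/N$. At the latter boundary $q\ge v/N$, by the equivalence of problems recalled in [1, Section 2]. So $v\le c+KJ$, with $K$ the Lipschitz constant of $q$. Part (c) thus covers every problem for which his assertion about $q$ is true.

That assertion, made just before Definition 3.9 of [1], does not follow from Hypothesis 2.2 when $f$ is merely continuous. Appendix II proves the following.

**Proposition 5.6.** *There is a problem with $n=2$, $\Omega$ a single point, $f$ bounded and continuous, and $l$ smooth with compact support, which satisfies the standing assumptions and Hypothesis 2.2, but in which no maximizing sequence converges pointwise on $A$ to a Lipschitz function.*

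Along an optimal arc, (i) and (ii) force a sequence to be maximizing. So the conclusions of both Theorem 4.2 and Theorem 4.3 fail for this problem.

## Appendix I: Proof of Lemma 5.3

We use the standard compactness of relaxed controls [14, Chapter IV]. On a compact interval $I$, every sequence of relaxed controls has a subsequence $\mu^i$ for which there is a relaxed control $\mu$ with
$$\int_{I'}\!\int_\Omega g\,d\mu^i_s\,ds\to\int_{I'}\!\int_\Omega g\,d\mu_s\,ds$$
for all $g\in C(I\times\Omega)$ and all subintervals $I'$.

Choose chains to $y_i$ with $c_i+K_iJ_i\le r+1/i$. By (5.1), $J_i\to0$, so their total durations $T_i$ are bounded. Run the arcs of the $i$th chain consecutively on $[0,T_i]$. This gives a piecewise continuous path $z_i$ in $A$ and a relaxed control $\mu^i$. Put
$$p_i(s)=y_0+\int_0^s\!\int_\Omega F(z_i(\theta),u)\,d\mu^i_\theta(u)\,d\theta .$$
The $p_i$ have a common Lipschitz constant, and
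$$|z_i-p_i|\le J_i,\qquad |y_i-p_i(T_i)|\le J_i.$$

Extend $p_i$ by its final value, and $\mu^i$ by a constant control, to a common compact interval. By the Arzelà–Ascoli theorem and the compactness above, we may assume that $T_i\to T$, that $p_i\to z$ uniformly, and that $\mu^i\to\mu$. Then $z(T)=y$ and $z([0,T])\subset A$. Since $F$ and $l$ are bounded and uniformly continuous on $A\times\Omega$, passing to the limit gives
$$z(s)=y_0+\int_0^s\!\int_\Omega F(z(\theta),u)\,d\mu_\theta(u)\,d\theta\qquad(0\le s\le T)$$
and
$$\int_0^T\!\int_\Omega l(z(\theta),u)\,d\mu_\theta(u)\,d\theta=\lim_i c_i\le r.$$
After a shift of parameter, $(z,\mu)$ is the required arc. ∎

## Appendix II: Proof of Proposition 5.6

We fill $\mathbb R^3$ with disjoint straight lines and take them as the trajectories. Straightness makes $\eta$ Lipschitz, while three lines that almost form a triangle violate (5.5). Fibrations of space by lines are studied for their own sake in [15, 16].

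*The dynamics.* Write $x=(\xi,\zeta)$ and $\sigma=\tanh$. To each label $(a,b)\in\mathbb R^2$ associate the line

$$\xi=a+t\sigma(b),\qquad\zeta=b^3-t\sigma(a)^3.\tag{A1}$$

Eliminating $a$ gives
$$\zeta=b^3+t\,\sigma\big(t\sigma(b)-\xi\big)^3.$$
For fixed $\xi$ and $t$, the last term is bounded and nondecreasing in $b$. So exactly one line passes through each point $(\xi,\zeta,t)$. Its label satisfies $|a|\le|\xi|+|t|$ and $|b|^3\le|\zeta|+|t|$. Being unique and locally bounded, the label depends continuously on the point. Hence
$$f(\xi,\zeta,t)=\big(\sigma(b),-\sigma(a)^3\big)$$
is bounded and continuous, and the lines are trajectories of $\dot x=f$.

There are no other trajectories. The Jacobian of (A1) with respect to $(a,b)$ is
$$3b^2+3t^2\sigma(a)^2\sigma'(a)\sigma'(b),$$
which is positive when $t\ne0$ and $(a,b)\ne(0,0)$. On that open set the label is a smooth function of the point, with zero derivative in the direction $F$. Along any trajectory, the label is therefore constant on each component of the set of times at which $t\ne0$ and $(a,b)\ne(0,0)$. At the remaining times it takes at most two values. The label is thus a continuous function on an interval with countable range, and so is constant.

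*The problem.* Take
$$A=[-2,2]^3,\qquad y_0=(0,0,-1),\qquad\Gamma_1=\{(0,0,1)\}.$$
Let $l$ be smooth with compact support and equal to $\xi$ on $A$. The only admissible arc is $x\equiv0$. So the standing assumptions hold, $\Gamma_1$ is reachable, and $v=0$.

Since arcs are segments, for $p=(x,s)$ and $q=(x',t)$ in the domain of $\eta$ we have
$$\eta(p,q)=(t-s)\int_0^1l\big(p+\theta(q-p)\big)\,d\theta .$$
The right side is smooth on all of $\mathbb R^6$. Its partial derivatives are bounded in absolute value by
$$\sup|l|+|t-s|\int_0^1\big|\nabla l\big(p+\theta(q-p)\big)\big|\,d\theta\ \le\ \sup|l|+\operatorname{diam}(\operatorname{supp}l)\,\sup|\nabla l| .$$
Thus Hypothesis 2.2 holds.

*The chain.* For $0<\delta<1$, follow the line with label $(-\sigma(\delta),-\delta)$ on $[-1,0]$, and then the line with label $(-\sigma(\delta),\delta)$ on $[0,1]$. On these two arcs
$$\xi=-\sigma(\delta)(1-|t|),\qquad|\zeta|\le2\delta^3,$$
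and at $t=0$ their $\zeta$-coordinates are $-\delta^3$ and $\delta^3$. They form a chain in $A$ to $(0,0,1)$ with $c=-\sigma(\delta)$ and $J\le6\delta^3$. For any $K\ge0$,
$$c+KJ\le-\tanh\delta+6K\delta^3<0=v$$
when $\delta$ is small. So (5.5) fails for every $K$, and Theorem 5.4(c) completes the proof. ∎
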